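# The Cost of Particle Loss in Learning Fermionic Magic States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heo, Shin, and Oh learn products of fermionic magic blocks under unknown free-fermion evolution from $m^{O(r)}$ copies, where $m$ is the number of modes and $r$ bounds the particle number of a block. Their single-copy measurements are nonadaptive, and their method tolerates particle loss. We show that an exponent linear in $r$ is unavoidable for every learner with these properties. For fixed $r\ge2$ and a fixed number $\ell\ge1$ of particles lost from each copy, arbitrary nonadaptive single-copy measurements need $\Omega(m^{\min\{r,\ell\}+1}/\varepsilon)$ copies to reach infidelity $\varepsilon\le1/8$. This holds even for a known input of two-branch blocks. For that input, the bound is tight up to a logarithm whenever $\min\{r,\ell\}\ge3$. For the whole family with at least $2r\ell$ particles, the exponent of $m$ is correct to within five. Both loss and nonadaptivity are needed for the lower bound. In particular, for suitable $r=\ell=\Theta(\sqrt m)$, the two-branch input requires $e^{\Omega(\sqrt m)}$ copies nonadaptively, but is learned in polynomial time with two rounds of free-fermion measurements.

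## I. Introduction

Fermionic Gaussian states can be learned efficiently, and their optimal sample complexity is known [2, 3]. Feeding non-Gaussian blocks into a free-fermion circuit gives states that are believed to be hard to simulate [4]. Heo, Shin, and Oh [1] showed that a broad family of these states is nevertheless learnable. If each block holds at most $r$ particles, their algorithm estimates the reduced density matrices (RDMs) through order $r$ and uses $m^{O(r)}\varepsilon^{-2}$ copies. They also proved that order $r$ is necessary for reconstruction from RDMs, and asked for the optimal sample complexity.

A bound on the RDM order is not a bound on the number of copies. With ideal copies, a covering argument as in Ref. [6] gives $\widetilde O(m^2/\varepsilon)$ copies for every $r$. Amidi, Asadian, and Moosavian [5] obtain $\widetilde O_r(m^7/\varepsilon)$ copies in polynomial time for fixed $r$. For two-particle blocks, they prove lower bounds of $\Omega(m^2/\varepsilon)$ for general measurements and $\Omega(m^6/\varepsilon)$ when each copy yields one fixed-basis quartic sign. We know of no earlier sample lower bound for this family whose exponent grows with $r$.

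The protocol of Ref. [1], however, has two useful properties. Its measurements are fixed before any data are taken. It also survives the loss of particles, which only rescales the RDMs. We ask how far its cost can be lowered while keeping both properties.

We find that, with $\ell\ge1$ particles lost per copy, the exponent of $m$ is at least $\min\{r,\ell\}+1$. Each lost particle thus raises the lower bound by a factor of $m$, until it reaches $m^{r+1}$. A loss rate of order $(\log m)/m$ already has the full effect. The hard input is a product of the two-branch states behind the RDM-order bound of Ref. [1], and for this input we match the exponent when $\min\{r,\ell\}\ge3$. A second, adaptively chosen round of measurements removes the dependence on $r$ for this input. This gives an exponential adaptivity gap for unrestricted single-copy measurements. Such a gap was recently shown for a different task by Goldar et al. [8].

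Our proof bounds the fluctuations of outcome probabilities under a random evolution, as in the single-copy lower bounds of Ref. [9]. Bounds on Majorana correlators of fixed degree [10] do not suffice here, because a pure state also reveals its phases at degrees close to $m$. That noise damps high degrees is familiar from boson sampling [11]. We compute the damping exactly by identifying loss with a lowering operator in Howe duality [12]. The corresponding decomposition of operators underlies number-conserving shadows [13, 14], and related two-copy weights of magic inputs appear in work on anticoncentration [4, 15]. Our main technical step is to control these weights at every degree and for every measurement vector, accurately enough to obtain the exact exponent.

Sec. II states the results and Sec. III explains the exponent. Sec. IV proves the lower bound from a moment estimate established in Apps. A and B. Secs. V and VI prove the upper bounds.

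## II. Problem setup and main results

### A. State family and particle loss

Let $c_1,\dots,c_m$ be fermionic annihilation operators and $\gamma_1,\dots,\gamma_{2m}$ the associated Majorana operators. We write $\gamma_S$ for the ordered product over $S\subseteq[2m]$, and $\hat U$ for the passive Gaussian unitary of $U\in\mathrm U(m)$.

The family $\mathcal F_r$ of Ref. [1] consists of the states $\hat U|\Psi_{\rm in}\rangle$, where the input is a product of occupied modes, empty modes, and blocks on disjoint mode sets. Block $b$ is a superposition of Fock states, called branches. Its branches occupy disjoint sets of $p_b$ modes, with $2\le p_b\le r$. The total particle number is denoted by $N$.

The hard instances have $n$ blocks of $2r$ modes each, so that $N=rn$ and $m=2N$. With $|f\rangle=|1^r0^r\rangle$ and $|g\rangle=|0^r1^r\rangle$, set

$$
|\Phi_\varphi\rangle=\bigotimes_{b=1}^n\frac{|f\rangle+e^{i\varphi_b}|g\rangle}{\sqrt2},\qquad 
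\mathcal O_{r,n}=\{\hat U|\Phi_0\rangle:U\in \mathrm U(m)\}.
$$

The phases can be absorbed into $U$, so every $\hat U|\Phi_\varphi\rangle$ lies in $\mathcal O_{r,n}$. These states belong to the homogeneous setting of Ref. [1].

As in Ref. [7], we remove $\ell$ uniformly random particles. On the $N$-particle sector, this channel is

$$
\mathcal L_\ell(X)=\frac{(N-\ell)!}{N!}L^\ell(X),\qquad L(X)=\sum_{i=1}^m c_iXc_i^\dagger .
$$

It commutes with $\hat U$ and maps pure states to states of rank at most $\binom m\ell$. It multiplies the $j$-RDM $\Gamma^{(j)}$, whose entries are the expectations of $c_J^\dagger c_I$ with $|I|=|J|=j$, by

$$
\lambda_j=\binom{N-j}{\ell}\Big/\binom N\ell\ \ge\ 1-\frac{j\ell}{N}. \tag{1}
$$

If $N\ge2r\ell$, then $\lambda_j\ge1/2$ for $j\le r$. The algorithm of Ref. [1] then works on lossy copies at a constant-factor overhead.

### B. Learning problem and main results

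**Problem 1.** Let $0<\varepsilon\le1/8$, and let $m,N,r,\ell$ be known. From copies of $\rho_\Psi=\mathcal L_\ell(|\Psi\rangle\langle\Psi|)$, describe a pure state whose squared overlap with $|\Psi\rangle$ is at least $1-\varepsilon$, with probability at least $2/3$.

A learner is *nonadaptive* if it measures each copy separately, using POVMs that do not depend on earlier outcomes. The POVMs are otherwise arbitrary and may share randomness. Classical computation is unrestricted. Throughout, $k=\min\{r,\ell\}$.

**Theorem 1 (Nonadaptive lower bound).** Suppose a nonadaptive learner solves Problem 1 on $\mathcal O_{r,n}$ with $t$ copies.

(a) For fixed $r\ge2$ and $\ell\ge1$, and all sufficiently large $n$,
$$t=\Omega_{r,\ell}\big(m^{k+1}/\varepsilon\big).$$

(b) There is an absolute constant $c>0$ such that, whenever $r=\ell\ge2$ and $n\ge4r+1$,
$$t\ge \frac{c}{m^{3/2}\,\varepsilon}\left(\frac{e(n-1)}{4r}\right)^{r/2}.$$

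**Corollary 1 (Independent loss).** Fix $r\ge2$. Suppose instead that each particle is lost independently with probability $\eta\ge C_r(\log m)/m$, for a sufficiently large constant $C_r$. Then nonadaptive learning of $\mathcal O_{r,n}$ needs $\Omega_r(m^{r+1}/\varepsilon)$ copies for large $n$.

The next result shows that $k$ is the right parameter. It bounds only the number of copies, since its proof uses exhaustive search.

**Theorem 2 (Nonadaptive upper bounds).** Fix $r\ge2$ and $\ell\ge0$, and let $N\ge2r\ell$. Nonadaptive learners solve Problem 1

(a) on all of $\mathcal F_r$, with $O_{r,\ell}\big(m^{k+6}\varepsilon^{-2}\log(m/\varepsilon)\big)$ copies;

(b) on $\mathcal O_{r,n}$, if $k\ge3$, with $O_{r,\ell}\big(m^{k+1}\varepsilon^{-1}\log(m/\varepsilon)\big)$ copies.

The case $\ell=0$ of part (a) shows that Thm. 1 needs loss. It also needs nonadaptivity.

**Theorem 3 (Two rounds).** Let $r\ge3$ and $n\ge2\ell$. Two rounds of single-copy Gaussian measurements, the second chosen from the outcomes of the first, solve Problem 1 on $\mathcal O_{r,n}$. They use $O(m^{10}/\varepsilon)$ copies and $\mathrm{poly}(m,1/\varepsilon)$ arithmetic operations, with constants independent of $r$ and $\ell$.

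For $r=\ell$ and $n=4r+1$, we have $m=2r(4r+1)$. Thm. 1(b) then requires $e^{\Omega(\sqrt m)}$ copies, whereas Thm. 3 uses polynomially many.

## III. Proof overview

Suppose $U$ is Haar random and is revealed only after the measurements have been made. The learner must still find the $n$ phases, each to precision about $\sqrt{\varepsilon/n}$.

We split an outcome probability into irreducible components under $\mathrm U(m)$, indexed by a correlation order $j\le N$, and put $u=(1-j/N)^2$. Up to polynomial factors, the mean squared sensitivity of component $j$ to one phase is at most

$$
u^{\ell}\,(1-u)^{r}\,e^{-(n-1)u(1-u)} .
$$

The first factor comes from loss, the second from the $r$-particle coherence that carries the phase, and the third from the other magic blocks.

The third factor leaves only two regions. At low orders, $1-u$ is of order $1/m$, and the sensitivity is $m^{-r}$. This is the information used in Ref. [1]. At the highest orders, $u$ is of order $1/m$, and the sensitivity is $m^{-\ell}$. This is the information that makes ideal copies easy to learn. We show that the polynomial factors cancel in both regions, so that each phase requires of order $m^k n/\varepsilon$ copies.

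## IV. Lower bound for nonadaptive learning

Fix a block $b$ and the phases of the other blocks, and let $\omega$ be the density matrix of those blocks. Define

$$
Y_0=\tfrac12\big(|f\rangle\langle f|+|g\rangle\langle g|\big)\otimes\omega,\qquad Y_1=|g\rangle\langle f|\otimes\omega .
$$

For a unit vector $v\in\wedge^{N-\ell}\mathbb C^m$ and $D=\binom m{N-\ell}$, put

$$
h_i(U)=D\,\langle v|\hat U\mathcal L_\ell(Y_i)\hat U^\dagger|v\rangle,\qquad i=0,1 .
$$

For $\Psi=\hat U\Phi_\varphi$, we have $D\langle v|\rho_\Psi|v\rangle=h_0+\mathrm{Re}(e^{i\varphi_b}h_1)$. This is nonnegative for every $\varphi_b$, so $|h_1|\le h_0$.

**Proposition 1 (Outcome fluctuations).** Let $U$ be Haar random. The following bounds are uniform in $v$, $b$, and the other phases.

(a) For fixed $r\ge2$ and $\ell\ge1$, both $\mathbb E|h_1|^2$ and $\Pr[h_0<1/2]$ are $O_{r,\ell}(m^{-k})$.

(b) For $r=\ell\ge2$ and $n\ge2$, we have $\mathbb E|h_1|^2\le Cm^3\big(4r/(e(n-1))\big)^r$, with $C$ absolute.

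The proof is in App. B.

*Proof of Thm. 1.* Let $\kappa$ be the supremum of $\mathbb E[|h_1|^2/h_0]$ over $v$, $b$, and the other phases, with $0/0=0$. Since $|h_1|\le h_0$,

$$
\mathbb E\frac{|h_1|^2}{h_0}\le\min\Big\{2\,\mathbb E|h_1|^2+\Pr[h_0<\tfrac12],\ \big(\mathbb E|h_1|^2\big)^{1/2}\Big\}.
$$

By Prop. 1, both parts of the theorem follow once we prove

$$
t\ge \frac{n}{4000\,\varepsilon\kappa}\qquad(n\ge5). \tag{2}
$$

*One copy.* Refining a POVM can only help the learner. We may therefore assume that its elements on the $(N-\ell)$-particle sector are $w_oD|v_o\rangle\langle v_o|$, with $\sum_ow_o=1$. The inequality $h_0+|h_1|\cos\theta\ge\frac12h_0\sin^2\theta$ shows that $\sqrt{h_0+|h_1|\cos\theta}$ is Lipschitz in $\theta$ with constant $|h_1|/\sqrt{2h_0}$. Hence the outcome distributions $p,p'$ for $\varphi_b=0$ and $\varphi_b=\alpha$ satisfy

$$
\mathbb E_U\sum_o\big(\sqrt{p(o)}-\sqrt{p'(o)}\big)^2\le\alpha^2\kappa/2. \tag{3}
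$$

Here nonadaptivity is used: the vectors $v_o$ do not depend on $U$.

*All copies.* Given $U$, $\varphi$, and the learner's randomness, the outcomes are independent. The squared Hellinger distance in Eq. (3) is subadditive over independent outcomes, and it bounds the squared total variation distance. The two full records therefore have mean total variation distance at most $\delta=\sqrt{t\alpha^2\kappa/2}$.

*All phases.* We use Assouad's method [24]. Take $\alpha^2=320\varepsilon/n<\pi^2$ and draw $\varphi$ uniformly from $\{0,\alpha\}^n$. Given $U$ and the learner's output, let $\tilde\varphi\in\{0,\alpha\}^n$ label the closest state $\hat U\Phi_{\tilde\varphi}$. Let $d$ be the Hamming distance between $\varphi$ and $\tilde\varphi$.

On success, the two labeled states are within trace distance $2\sqrt\varepsilon$, so
$$
e^{-d\alpha^2/4}\ge\cos^{2d}(\alpha/2)\ge1-4\varepsilon\ge e^{-8\varepsilon}.
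$$
Thus $d\le n/10$ on success, and $\mathbb E d\le2n/5$. On the other hand, each coordinate is decoded incorrectly with probability at least $(1-\delta)/2$. Therefore $\delta\ge1/5$, which is Eq. (2). ∎

*Proof of Cor. 1.* Fewer than $r$ particles are lost with probability at most $m^{-r}$. In that case, the squared Hellinger distance for one copy is at most $2-2\cos(\alpha/2)\le\alpha^2/4$, by monotonicity of fidelity. Otherwise, the channel is $\mathcal L_r$ followed by further loss, which can be absorbed into the POVM. By joint convexity, Eq. (3) holds with $\kappa=O_r(m^{-r})$. The rest of the proof is unchanged. ∎

## V. Nonadaptive learning of the full family

### A. Estimation tools

We use two nonadaptive measurements.

*Matchgate shadows* [16, 17] measure the bilinears of a uniformly random perfect matching of the Majorana operators. A set $S$ of size $2d$ is a union of matched pairs with probability $\pi_d=\binom md/\binom{2m}{2d}=\Theta_d(m^{-d})$. The estimate of $\gamma_S$ is its measured value divided by $\pi_d$ on this event, and zero otherwise. By Ref. [17], the means and second moments agree with those of the Haar-random Gaussian ensemble. Consequently, a product of $2d$ Majorana operators in *any* mode basis has an unbiased estimator with second moment at most $1/\pi_d$.

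*Clifford shadows* [18] estimate any observable $O$ without bias and with variance at most $3\operatorname{Tr}O^2$.

By the median of means, $M$ quantities with variance at most $B$ can all be estimated to accuracy $\zeta$ from $O(B\zeta^{-2}\log 2M)$ copies. Each randomized step below is given a small constant failure probability.

We also use the minimum-distance rule [19]. Let $\sigma_1,\dots,\sigma_M$ be candidate states and let $\|\cdot\|$ be a seminorm. For each pair, take an observable $O_{ij}$ such that $|\operatorname{Tr}O_{ij}X|\le\|X\|$ for all $X$, with equality at $X=\sigma_i-\sigma_j$. Estimate these observables on $\rho$ to accuracy $\zeta$, and select the candidate $\sigma$ with the smallest maximal discrepancy. Then

$$
\|\sigma-\rho\|\le3\min_i\|\sigma_i-\rho\|+2\zeta. \tag{4}
$$

Indeed, both $\sigma$ and the best candidate have discrepancy at most $\min_i\|\sigma_i-\rho\|+\zeta$, so they are within twice that amount of each other.

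For lossy pure states and the trace norm, we take $O_{ij}=\operatorname{sgn}(\sigma_i-\sigma_j)$. Its rank is at most $2\binom m\ell$, so Clifford shadows achieve Eq. (4) with $O(m^\ell\zeta^{-2}\log 2M)$ copies.

### B. Proof of Thm. 2(a)

For $\Phi\in\mathcal F_r$, let $a_b^\dagger$ create its $b$-th evolved block, and let $N_b$ count the particles in the modes of that block. Let $N_0$ count the particles in its $p_0$ always-occupied modes. Define

$$
H_\Phi=(p_0-N_0)+\sum_b\big[1-a_b^\dagger a_b+2(N_b-p_b)^2\big].
$$

We examine the $b$-th bracket in three cases.

- For $N_b=p_b$, it projects onto the complement of the block state.
- For $N_b<p_b$, it is at least one, since $a_b$ vanishes.
- For $N_b>p_b$, Cauchy–Schwarz bounds $a_b^\dagger a_b$ by the number of fully occupied branches. This is at most $N_b/p_b\le2(N_b-p_b)^2$, so the bracket is again at least one.

The terms commute. Hence $H_\Phi\Phi=0$, and $H_\Phi\ge1-|\Phi\rangle\langle\Phi|$ on the $N$-particle sector.

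In the mode basis of $\Phi$, the operator $H_\Phi$ is a combination of monomials $c_J^\dagger c_I$ with $|I|=|J|\le r$. The absolute values of its coefficients sum to $O(m^2)$. Dividing each monomial by $\lambda_{|I|}\ge1/2$ gives an operator $H'_\Phi$ of norm $O(m^2)$ with

$$
\operatorname{Tr}(H'_\Phi\rho_\Psi)=\langle\Psi|H_\Phi|\Psi\rangle\ge1-|\langle\Phi|\Psi\rangle|^2. \tag{5}
$$

Discretizing $U$ and the branch coefficients, for each choice of block sizes, gives a $\zeta$-net of the $N$-particle states in $\mathcal F_r$ with $(m/\zeta)^{O(m^2)}$ elements. Take $\zeta=c\varepsilon/m^2$ with $c$ small.

If $\ell<r$, use Eq. (4) to find a net point with $\|\rho_\Phi-\rho_\Psi\|_1=O(\zeta)$. Since $\operatorname{Tr}(H'_\Phi\rho_\Phi)=0$, Eq. (5) bounds its infidelity by $O(m^2\zeta)\le\varepsilon$. The cost is $O(m^{\ell+6}\varepsilon^{-2}\log(m/\varepsilon))$.

If $\ell\ge r$, use matchgate shadows. Each monomial expands into Majorana products of degree at most $2r$, with total absolute coefficient at most one. Thus $H'_\Phi$ has an estimator of variance $O_r(m^{r+4})$. Estimate it to accuracy $\varepsilon/4$ for every net point, and return the minimizer. The closest net point has energy at most $\varepsilon/4$, so the returned point has energy at most $3\varepsilon/4$. Eq. (5) bounds its infidelity by the same amount. The cost is $O_r(m^{r+6}\varepsilon^{-2}\log(m/\varepsilon))$. ∎

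## VI. Learning two-branch blocks

Let $\Psi\in\mathcal O_{r,n}$ with $r\ge3$ and $n\ge2\ell$. We first find the branch spaces from the $2$-RDM, and then find the phases.

### A. Locating the branches

Call $V\in \mathrm U(m)$ a *$\zeta$-frame* if $\Psi=\hat W\Phi_\varphi$ up to a global phase, for some $\varphi$ and some unitary $W$ with $\sqrt r\,\|V-W\|_{\rm HS}\le\zeta$.

We use the lemma on changing modes in a block product from the last appendix of Ref. [1]. For a product $\chi$ of fixed-particle-number blocks with at most $r$ particles each, it bounds the phase-aligned distance between $\hat V\chi$ and $\hat W\chi$ by $\frac\pi2\sqrt r\,\|(V-W)(\Gamma^{(1)}_\chi)^{1/2}\|_{\rm HS}$. For a $\zeta$-frame, $\Psi$ is therefore within trace distance $2\zeta$ of $\hat V\Phi_\varphi$.

**Proposition 2 (Frame recovery).** For sufficiently small $\zeta>0$, matchgate shadows of $\rho_\Psi$ give a $\zeta$-frame

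(a) from $O(m^{10}/\zeta^2)$ copies, in polynomial time;

(b) from $O_r(m^4\zeta^{-2}\log(m/\zeta))$ copies, by exhaustive search.

*Proof.* Let $\Pi_{b,\pm}$ project onto the two branch spaces of block $b$. Put $Z_b=\Pi_{b,+}-\Pi_{b,-}$ and $\mathcal Z=\operatorname{span}_{\mathbb R}\{Z_b\}$.

It suffices to find mutually orthogonal rank-$r$ projectors with
$$\textstyle\sum_{b,\pm}\|\Pi'_{b,\pm}-\Pi_{b,\pm}\|_{\rm HS}^2\le\zeta^2/r, \tag{6}$$
up to relabeling blocks and swapping branches. Bases of their ranges form $V$, and aligning bases of the true spaces along principal vectors gives $W$. The change of basis within a branch only changes $\varphi$.

For Hermitian $A$, define $\langle A,QA\rangle=\operatorname{Var}_\Psi(\sum A_{ij}c_i^\dagger c_j)$. Since $\Gamma^{(1)}=I/2$, the operator $Q$ is an affine function of $\Gamma^{(2)}$, with Hilbert–Schmidt Lipschitz constant $O(1)$.

For $r\ge3$, two-body operators do not connect different branches. The variance is therefore that of the mixture in which each block chooses a branch at random. If $\Pi$ projects onto the resulting occupied space, then

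$$
\langle A,QA\rangle=\tfrac14\sum_b(\operatorname{Tr}AZ_b)^2+\mathbb E\,\|(I-\Pi)A\Pi\|_{\rm HS}^2 .
$$

The second term is nonnegative, vanishes on $\mathcal Z$, and is at most $\|A\|^2_{\rm HS}/2$. Thus $Q$ equals $r/2$ on $\mathcal Z$ and is at most $1/2$ on $\mathcal Z^\perp$.

Let $P$ project onto $\mathcal Z$. By the Davis–Kahan theorem [20], a $2$-RDM with Hilbert–Schmidt error $\mu$ gives a top-$n$ spectral projector $P'$ with $\|P'-P\|_{\rm HS}=O(\mu)$.

(a) The $O(m^4)$ entries of $\Gamma^{(2)}$ have estimators of variance $O(m^2)$, so $O(m^6/\mu^2)$ copies give error $\mu$. As in the Gram splitting of Ref. [1], we separate the blocks with a random element.

Draw a standard Gaussian Hermitian matrix $G$. Then $PG=\sum_bg_bZ_b/\sqrt{2r}$, with independent standard normal $g_b$. With high constant probability, its $2n$ distinct eigenvalues have gaps at least $\Delta=c/(n^2\sqrt r)$, and $E=(P'-P)G$ satisfies $\|E\|_{\rm HS}=O(\mu)$.

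Group the ordered eigenvectors of $P'G$ into sets of $r$, and pair the groups from opposite ends of the spectrum. If $\|E\|\le\Delta/2$, the eigenvalue equation gives $\|\Pi'_\alpha\Pi_\beta\|_{\rm HS}\le2\|\Pi'_\alpha E\Pi_\beta\|_{\rm HS}/\Delta$ for distinct branches $\alpha,\beta$. The sum in Eq. (6) is then at most $8\|E\|^2_{\rm HS}/\Delta^2$. Since $n^2r\le m^2$, the choice $\mu=c'\zeta/m^2$ suffices.

(b) Apply Eq. (4) to a net of the orbit, with the seminorm $\|\Gamma^{(2)}\|_{\rm HS}$. By Lem. 4 in App. C, the tests have variance $O(m^2)$. Hence $O(m^4\mu^{-2}\log(m/\mu))$ copies give a state in the orbit whose $2$-RDM is within $\mu$ of the true one.

Let $Z'_b$ be the operators of this state, and put $e_b=\|Z_b'-PZ_b'\|_{\rm HS}$. Then $\sum_be_b^2=O_r(\mu^2)$. Write $PZ'_b=\sum_ax_aZ_a$. Its eigenvalues are $\pm x_a$, each $r$ times. Those of $Z'_b$ are $\pm1$, each $r$ times, and zero. The Hoffman–Wielandt inequality therefore places $PZ'_b$ within $e_b$ of some $\pm Z_a$.

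Thus $Z'_b$ is within $2e_b$ of $\pm Z_a$. For small $\mu$, different $b$ give different $a$, because the $Z'_b$ are orthogonal. The identity $\Pi_{b,\pm}=(Z_b^2\pm Z_b)/2$ now gives Eq. (6) for $\mu=c_r\zeta$. ∎

### B. Recovering the phases

Fix a $\zeta$-frame $V$, with $\zeta=c\sqrt\varepsilon$ and $c$ small. Let $f_1,\dots,f_r$ and $g_1,\dots,g_r$ be the annihilation operators of the two branches of block $b$ in this frame. Define

$$
M_b(\theta)=(e^{i\theta}g_1^\dagger f_1+\mathrm{h.c.})\prod_{i=2}^r(g_i^\dagger f_i+\mathrm{h.c.}).
$$

With $W$ in place of $V$, its expectation in $\Psi$ would be $\cos(\varphi_b-\theta)$. Replacing the factors one at a time bounds the error by $2\sqrt{2r}\,\|V_b-W_b\|_{\rm HS}$, where $V_b$ and $W_b$ hold the columns of block $b$. The squares of these errors sum to at most $8\zeta^2$. Loss multiplies the expectation by $\lambda_r\ge1/2$.

Suppose that each $M_b(0)$ and $M_b(\pi/2)$ is estimated from $t$ copies, with variance at most $B$ per copy. After division by $\lambda_r$, we obtain complex numbers $z_b$ with
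$$
\mathbb E\sum_b|z_b-e^{i\varphi_b}|^2=O(\zeta^2+nB/t).
$$
For $\tilde\varphi_b=\arg z_b$, the infidelity between $\Phi_{\tilde\varphi}$ and $\Phi_\varphi$ is at most $\sum_b|z_b-e^{i\varphi_b}|^2$. Hence $\hat V\Phi_{\tilde\varphi}$ solves Problem 1 with $t=O(nB/\varepsilon)$ copies in this step.

*Proof of Thm. 3.* Use Prop. 2(a) in the first round. Each factor of $M_b(\theta)$ is a difference of two occupation numbers after a beam splitter. For each $\theta$, one passive Gaussian setting therefore measures all blocks, with $B=1$. The second round uses $O(n/\varepsilon)$ copies. ∎

*Proof of Thm. 2(b).* Use Prop. 2(b) on one batch of copies. Its cost is within the claimed bound because $k\ge3$. Take shadows of a second batch without reference to $V$.

If $\ell\ge r$, use matchgate shadows. The operator $M_b(\theta)$ is a combination of rotated Majorana products of degree $2r$, with total absolute coefficient one. Thus $B=O_r(m^r)$.

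If $\ell<r$, use Clifford shadows. Apply Eq. (4) to the lossy versions of the states $\hat V\Phi_{\varphi'}$, on a grid of $(m/\varepsilon)^{O(n)}$ phase vectors. With $O(m^{\ell+1}\varepsilon^{-1}\log(m/\varepsilon))$ copies, this finds $\tilde\varphi$ whose lossy state is within trace distance $O(\zeta)$ of that of $\varphi$.

It remains to compare the states before loss. Measure the particle number of each block, and keep the set $T$ of intact blocks. The law of $T$ does not depend on the phases, and each block lies in $T$ with probability $\lambda_r\ge1/2$.

Put $F_b=\cos^2((\tilde\varphi_b-\varphi_b)/2)$ and $F=\prod_bF_b$. The lossy trace distance is at least $\mathbb E\sqrt{X}$, where $X=1-\prod_{b\in T}F_b\le1-F$. Telescoping gives $X\ge\sum_{b\in T}(1-F_b)\prod_{a<b}F_a$, so $\mathbb EX\ge(1-F)/2$. Therefore $\mathbb E\sqrt X\ge\frac12\sqrt{1-F}$, and the distance before loss is also $O(\zeta)$. ∎

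## VII. Discussion

For nonadaptive single-copy learners that tolerate a small loss rate, the $m^{O(r)}$ cost of Ref. [1] cannot be lowered below $m^{r+1}/\varepsilon$. Estimating only selected RDM entries does not help, and neither do non-Gaussian measurements or unlimited post-processing. Any single-copy learner with an exponent independent of $r$ must adapt its measurements or fail under such loss.

Three questions remain. For the full family, Thms. 1 and 2 place the exponent between $k+1$ and $k+6$, and its exact value is open. For two-branch blocks, we have not determined the exponent when $k\in\{1,2\}$. Finally, our learner for $\ell<r$ uses exhaustive search, and we do not know whether its rate can be reached in polynomial time.

## Appendix A: Spin decomposition of number-conserving operators

Throughout Apps. A and B, $m=2N$.

### 1. Loss as a lowering operator

Give $\bigoplus_{N'}\operatorname{End}(\wedge^{N'}\mathbb C^m)$ the Hilbert–Schmidt inner product. Set $J_-=L$ and $J_+=L^*$, and let $J_z$ equal $N'-N$ on the $N'$-th summand. The anticommutation relations give
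$$[J_+,J_-]X=\hat NX+X\hat N-mX=2J_zX,$$
where $\hat N$ is the number operator. These are therefore spin operators, and they commute with conjugation by $\hat U$.

Moreover, $J_xX=\frac14\sum_\mu\gamma_\mu X\gamma_\mu$. Hence $J_x$ has eigenvalue $N-j$ on operators of Majorana degree $2j$.

For $N'\le N$, the space $\operatorname{End}(\wedge^{N'}\mathbb C^m)$ is the multiplicity-free sum of the irreducible $\mathrm U(m)$-modules $\mathcal V_0,\dots,\mathcal V_{N'}$ [13, 14]. The module $\mathcal V_j$ has highest weight $(1^j,0,\dots,0,(-1)^j)$ and dimension $\binom mj^2-\binom m{j-1}^2$. Since it first occurs at $N'=j$, it is the component of spin $y=N-j$. We use this relation between $j$ and $y$ throughout.

Write $a_y(X)$ for the squared norm of the spin-$y$ component of $X$, and $a_y(v)$ for that of $|v\rangle\langle v|$.

### 2. Generating functions

For $\tau\ge0$, put $x=e^{-\tau}$ and $u=\tanh^2(\tau/2)$. Define

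$$
A_j(X)=\sum_{|S|=2j}|\operatorname{Tr}X\gamma_S|^2,\qquad W_X(x)=\sum_jA_j(X)x^j,\qquad F_X(\tau)=\frac{W_X(x)}{(1+x)^m}.
$$

Then
$$G_X(\tau):=\langle X,e^{\tau J_x}X\rangle=2^{-m}e^{N\tau}W_X(x)=\cosh^m(\tau/2)F_X(\tau).$$
With the appropriate number of modes in each factor, $W$, $F$, and $G$ are multiplicative over blocks.

The first lemma uses the two-copy operators of Ref. [21].

**Lemma 1 (Arbitrary states).** Every state $\sigma$ of definite particle number satisfies $W_\sigma(x)\le(1+x)^m$.

*Proof.* The operators $\gamma_\mu\otimes\gamma_\mu$ are commuting Hermitian involutions. Hence $\prod_{\mu=1}^{2m}(1+i\sqrt x\,\gamma_\mu\otimes\gamma_\mu)$ has norm $(1+x)^m$. Its expectation in $\sigma\otimes\sigma$ is $\sum_S(i\sqrt x)^{|S|}(\operatorname{Tr}\sigma\gamma_S)^2$.

The odd terms vanish. For $|S|=2j$, we have $\gamma_S^\dagger=(-1)^j\gamma_S$, so the term equals $x^j|\operatorname{Tr}\sigma\gamma_S|^2$. ∎

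We next compute the factors of one block. The diagonal part $\frac12(|f\rangle\langle f|+|g\rangle\langle g|)$ has correlators $\pm1$ on products of an even number of mode parities, and no others. Thus its polynomial is $W=\frac12[(1+x)^{2r}+(1-x)^{2r}]$, and $F=(1+u^r)/2$.

The operator $|g\rangle\langle f|$ has unit norm and Majorana degree exactly $2r$. Thus $W=(4x)^r$ and $F=(1-u)^r$.

The off-diagonal part of an intact block has degree $2r$ and squared norm $1/2$, and it shares no monomial with the diagonal part. An intact block therefore has $F=\frac12[1+u^r+(1-u)^r]\le1-u(1-u)$. Consequently,

$$
F_{Y_0}\le e^{-(n-1)u(1-u)},\qquad F_{Y_1}\le(1-u)^re^{-(n-1)u(1-u)}. \tag{A1}
$$

Since $r\ge2$, each block polynomial of $Y_0$ is $1+O_r(x^2)$, so

$$
W_{Y_0}(N^{-1/2})=O_r(1). \tag{A2}
$$

### 3. Bounds on the spin weights

Define $K_y(\tau)=e^{-y\tau}\cosh^m(\tau/2)$ and $\beta_y=\binom m{N-y}/\binom mN$. For $y<N$, the function $K_y$ is minimized at the point $\tau_y$ with $\tanh(\tau_y/2)=y/N$. Stirling's formula gives, with absolute constants,

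$$
K_y(\tau_y)=\Theta\big(\beta_y\sqrt{j/N}\big). \tag{A3}
$$

**Lemma 2 (Summed bound).** Let $\ell\ge0$, and let $X$ act on the $(N-\ell)$-particle sector. For all $\tau\ge0$ and an absolute constant $C$,

$$
\sum_{y\ge \ell}\frac{a_y(X)}{K_y(\tau)\sqrt{1+y\min\{1,\tau\}}}\le C\,4^\ell F_X(\tau).
$$

*Proof.* We have $G_X(\tau)=\sum_ya_y(X)\langle y,-\ell|e^{\tau J_x}|y,-\ell\rangle$. Realize spin $y$ on binary forms of degree $2y$, and put $p=(1-e^{-\tau})/2\le\min\{1,\tau\}/2$. The matrix element equals

$$
e^{y\tau}\sum_i\binom{y+\ell}i\binom{y-\ell}ip^{2i}(1-p)^{2y-2i}.
$$

The sum is at least $(1-p)^{2\ell}\ge4^{-\ell}$ times the collision probability of the binomial distribution $\mathrm{Bin}(y-\ell,p)$. By Chebyshev's inequality and Cauchy–Schwarz, that probability is at least $c/\sqrt{1+yp}$. Dividing by $\cosh^m(\tau/2)$ proves the claim. ∎

For the product operators, we also need a sharper bound on each individual weight.

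**Lemma 3 (Local bound).** Let $Y\in\{Y_0,Y_1\}$, $n\ge2$, $y\ge1$, and $N^{-1/2}\le\tau\le2$. Then

$$
a_y(Y)\le C_r\sqrt{y\tau/N}\;K_y(\tau)F_Y(\tau).
$$

*Proof.* Write $G_Y(\tau)=\sum_{s\in\mathbb Z}q_se^{s\tau}$. Since $J_zY=0$, we also have $G_Y(i\theta)=\sum_ya_y(Y)P_y(\cos\theta)$, where $P_y$ is the Legendre polynomial. In particular, $q_s=q_{-s}$, and

$$
G_Y(i\theta)\sin\theta=\sum_{s\ge0}(q_s-q_{s+2})\sin((s+1)\theta).
$$

The classical sine series of $P_y$ on $(0,\pi)$ [22] is

$$
P_y(\cos\theta)=\frac{4^{y+1}}{\pi(2y+1)\binom{2y}y}\sum_{d\ge0}e_d\sin((y+2d+1)\theta),\qquad e_d=\frac{(1/2)_d\,(y+1)_d}{d!\,(y+3/2)_d}.
$$

Here $(\cdot)_d$ is the rising factorial, and $0\le e_d\le(1+d)^{-1/2}$. Orthogonality of the Legendre polynomials gives

$$
a_y(Y)=\frac{4^y}{\binom{2y}y}\sum_{d\ge0}e_d\,(q_{y+2d}-q_{y+2d+2}). \tag{A4}
$$

Each block factor of $G_Y$ is a nonnegative combination of exponentials $e^{s\tau}$ with $|s|\le r$. For an intact block, the coefficients sum to one, and those at $s=r$ and $s=r-2$ are at least $4^{-r}$. For $\tau\le2$, it follows that
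$$|G_Y(\tau+i\theta)|\le G_Y(\tau)e^{-c_rN\sin^2\theta}.$$

Fourier inversion and $|1-e^{-2\tau-2i\theta}|\le2\tau+2|\sin\theta|$ now yield

$$
|q_s-q_{s+2}|\le C_r\,e^{-s\tau}G_Y(\tau)\Big(\frac\tau{\sqrt N}+\frac1N\Big)\le2C_r\,e^{-s\tau}G_Y(\tau)\frac{\tau}{\sqrt N}.
$$

Insert this into Eq. (A4), and use $4^y/\binom{2y}y\le2\sqrt y$ and $\sum_d(1+d)^{-1/2}e^{-2d\tau}=O(\tau^{-1/2})$. ∎

## Appendix B: Proof of Proposition 1

### 1. Second moments of the components

Write $h_i=\sum_{y=\ell}^Nh_{i,y}$ according to spin. The component $y=N$ is the trace part, so $h_{0,N}=1$ and $h_{1,N}=0$.

Applying $J_-^\ell$ to a vector of spin $y$ and weight zero multiplies its squared norm by $(y+\ell)!/(y-\ell)!$. By Schur orthogonality, the components are orthogonal in $L^2(\mathrm U(m))$, and

$$
\mathbb E|h_{i,y}|^2=\left(D\frac{(N-\ell)!}{N!}\right)^2\frac{(y+\ell)!}{(y-\ell)!}\,\frac{a_y(Y_i)\,a_y(v)}{\dim\mathcal V_j}.
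$$

For $1\le\ell\le y\le N$, we have

$$
D\frac{(N-\ell)!}{N!}\le\binom mNN^{-\ell},\qquad \frac{(y+\ell)!}{(y-\ell)!}\le(y+\tfrac12)^{2\ell}\le e\,y^{2\ell},
$$
$$
\dim\mathcal V_j=\binom mj^2\frac{(2N+1)(2y+1)}{(N+y+1)^2}\ge\binom mj^2\frac yN .
$$

Therefore

$$
\mathbb E|h_{i,y}|^2\le e\Big(\frac yN\Big)^{2\ell-1}\frac{a_y(Y_i)}{\beta_y}\,\frac{a_y(v)}{\beta_y}. \tag{B1}
$$

For $y<N$, apply Lems. 1 and 2 at $\tau_y$ and use Eq. (A3). This gives

$$
a_y(v)\le C4^\ell\sqrt j\,\beta_y,\qquad a_y(Y_i)\le C\sqrt j\,\beta_yF_{Y_i}(\tau_y). \tag{B2}
$$

With $u=(y/N)^2$ and an absolute constant $C'$, we obtain

$$
\mathbb E|h_{i,y}|^2\le C'\,4^\ell\,\frac{jN}{y}\,u^\ell F_{Y_i}(\tau_y). \tag{B3}
$$

For $r=\ell$, insert Eq. (A1) and use $\max_{w\ge0}w^re^{-(n-1)w}=(r/(e(n-1)))^r$. Summing over $y$ proves part (b).

For part (a), fix $r$ and $\ell$, and let $N$ be large. From here on, constants may depend on $r$ and $\ell$.

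### 2. Low orders

Let $1\le j\le N/2$. At $\tau_y$, we have $u\ge1/4$ and $j/N\le1-u\le2j/N$. Eqs. (A1) and (B3) give

$$
\mathbb E|h_{1,y}|^2=O\big(j(j/N)^re^{-j/(8r)}\big),\qquad \mathbb E|h_{0,y}|^2=O\big(je^{-j/(8r)}\big). \tag{B4}
$$

The first bound sums to $O(N^{-r})$.

For $j\le N^{1/4}$, we improve the second bound. Lem. 2 at $x=N^{-1/2}$ and Eq. (A2) give $a_y(Y_0)/\beta_y=O(N^{j/2}/\binom mj)$. Using Eqs. (B1) and (B2), together with $\binom mj\ge(2N/j)^j$, we find

$$
\mathbb E|h_{0,y}|^2=O\Big(\sqrt j\,\big(j/(2\sqrt N)\big)^j\Big)=O(N^{-j/4}). \tag{B5}
$$

### 3. High orders

Split the range $\ell\le y<N/2$ into windows $I_\nu$ defined by $(\nu-1)\sqrt N<y\le\nu\sqrt N$. For a nonempty window, choose $\tau$ with $\tanh(\tau/2)=\nu/\sqrt N\le0.6$. Then $\tau=\Theta(\nu/\sqrt N)$ lies in the range of Lem. 3, and Eq. (A1) gives $F_{Y_i}(\tau)\le e^{-c\nu^2}$.

For $y\in I_\nu$, we have $|\tau-\tau_y|=O(N^{-1/2})$. The function $\log K_y$ is stationary at $\tau_y$ and has second derivative at most $N/2$. Thus $K_y(\tau)=O(\beta_y)$ throughout the window. Lems. 1–3 now give

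$$
\max_{y\in I_\nu}\frac{a_y(Y_i)}{\beta_y}=O\Big(\frac{\nu\, e^{-c\nu^2}}{\sqrt N}\Big),\qquad\sum_{y\in I_\nu}\frac{a_y(v)}{\beta_y}=O(\nu).
$$

Substituting in Eq. (B1), we obtain for $i=0,1$

$$
\sum_{\ell\le y<N/2}\mathbb E|h_{i,y}|^2=O\left(\sum_{\nu\ge1}\Big(\frac\nu{\sqrt N}\Big)^{2\ell-1}\frac{\nu^2e^{-c\nu^2}}{\sqrt N}\right)=O(N^{-\ell}). \tag{B6}
$$

Together with Eq. (B4), this proves $\mathbb E|h_1|^2=O(N^{-k})$.

### 4. The lower tail of $h_0$

Write $h_0=1+h'+h''$, where $h'$ collects the orders $1\le j\le4k$. Eqs. (B4)–(B6) give $\mathbb E|h''|^2=O(N^{-k})$. Hence $\Pr[|h''|>1/4]=O(N^{-k})$.

For $h'$, we use hypercontractivity. The center of $\mathrm U(m)$ acts trivially, so we may work on $\mathrm{SU}(m)$. In the Hilbert–Schmidt metric, this group has Ricci curvature $m/2$. By the Bakry–Émery and Gross theorems [23], its heat semigroup is a contraction from $L^2$ to $L^q$ at time $m^{-1}\log(q-1)$.

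Matrix coefficients of $\mathcal V_j$ have Laplace eigenvalue $2j(m+1-j)\le2jm$. Consequently,
$$\|h_{0,y}\|_q\le(q-1)^{2j}\|h_{0,y}\|_2 .$$
Take $q=8k$. Eq. (B5) gives $\|h'\|_q=O(N^{-1/8})$, so $\Pr[|h'|>1/4]=O(N^{-k})$ by Markov's inequality. A union bound completes the proof. ∎

## Appendix C: Variance of two-particle tests

**Lemma 4.** Let $\sigma$ have definite particle number, and let $M$ be Hermitian on $\wedge^2\mathbb C^m$ with $\|M\|_{\rm HS}\le1$. Matchgate shadows estimate $\operatorname{Tr}(M\Gamma^{(2)}_\sigma)$ with variance $O(m^2)$.

*Proof.* Up to a constant, the observable is a sum of two terms $\sum_{|S|=2d}o_S\gamma_S$, for $d=1,2$. For $d=2$, we have $\|o\|_2=O(1)$. For $d=1$, the coefficients come from a partial trace of $M$, so $\|o\|_2=O(\sqrt m)$. It suffices to bound each second moment by $O(m^d\|o\|_2^2)$.

Two sets $S,T$ of size $2d$ can both be unions of matched pairs only if $|S\setminus T|=2i$ is even. This event then has probability $O(m^{-d-i})$. Such pairs therefore contribute at most

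$$
O(m^{d-i})\sum_{|S\setminus T|=2i}|o_S|\,|o_T|\,|\operatorname{Tr}\sigma\gamma_{S\triangle T}|.
$$

Applying Cauchy–Schwarz for each fixed $S\cap T$ bounds the sum by $O(\|o\|_2^2\sqrt{A_{2i}(\sigma)})$. Lem. 1 at $x=1/m$ gives $A_{2i}(\sigma)\le e\,m^{2i}$, which proves the claim. ∎
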